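\documentclass[11pt,a4paper]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\dg}{dg}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{\bf A short consistency proof for the EM algorithm in large
approximate dynamic matrix factor models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the convergence rates of Barigozzi and Trapin
(2025) for a dynamic matrix factor model estimated by the Expectation
Maximization (EM) algorithm and the Kalman smoother. We write the algorithm as a
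cycle of five updates and show that each one preserves the same bounds on the fit
and on its standardized residuals. The proof uses no Kalman recursion, no earlier
result on factor models, no lower bound on the estimated variances, and no
restriction on the relative growth of the dimensions. We obtain the original rates
for both loading matrices, for the factors at any date, and for the individual
loadings, with one exception. In extremely unbalanced panels the individual
loadings on the shorter side carry an extra term, and an example shows that the
original bound is false there.
\end{abstract}

\section{Introduction}

Many economic datasets record one table per period, with countries along the rows
and indicators along the columns, say. An approximate dynamic matrix factor model
(DMFM) describes such a $p_1\times p_2$ series by
\begin{equation}\label{eq:model}
Y_t=RF_tC'+E_t,\qquad F_t=AF_{t-1}B'+U_t .
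\end{equation}
The $k_1\times k_2$ factors $F_t$ are unobserved, $R$ and $C$ are the row and column
loadings, and the idiosyncratic components $E_t$ may be weakly dependent across
rows, columns and dates.

Barigozzi and Trapin (2025), hereafter BT, estimate \eqref{eq:model} from $T$
observations by the EM algorithm. Their main results, Propositions 1 and 2, give
rates for the loadings and the factors as $\min(p_1,p_2,T)\to\infty$. The proof
expands each estimator around the truth. It relies on eleven lemmata, on the theory
of the initial estimator in Yu et al.\ (2022), and on the analysis of the Kalman
filter and smoother in Barigozzi and Luciani (2019).

In this paper, we derive the rates directly from the moment assumptions. Three
observations keep the argument short. First, each update of the loadings or the
factors is, up to a small ridge term, a regression of the current residuals, so it
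is enough to bound its increment. Second, an estimated variance is the mean square
of the residuals that it divides. The standardized residuals therefore stay bounded
however small that variance is. Third, the induction only has to carry the slower of
the two rates, that of the factors. The faster rate of the loadings follows at the
last step from a single second moment bound.

The second observation also closes a gap. BT's proof needs all the inverse estimated
variances to be bounded simultaneously, and this does not follow from their
assumptions. We show that their conclusions hold anyway, except for one. The bound
on a single row of the shorter loading matrix can fail when
$\max(p_1,p_2)>T^2\min(p_1,p_2)$ and $\min(p_1,p_2)/T$ is unbounded. For that case
we give a corrected bound and a counterexample to the original one.

Section \ref{sec:lit} reviews earlier work, Section \ref{sec:est} describes the
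estimator, and Section \ref{sec:asy} states the assumptions and the rates. Section
\ref{sec:unb} presents the counterexample. The notation is in Appendix
\ref{app:not}, the rates are proved in Appendix \ref{app:proofs}, and the
counterexample is verified in Appendix \ref{app:ex}.

\section{Related literature}\label{sec:lit}

The estimator and its rates are due to BT, and we know of no proof other than
theirs. They build on Doz et al.\ (2012) and Barigozzi and Luciani (2019), who treat
vector time series. Like BT, we argue by induction over the iterations.

We also borrow from three other lines of work. First, matrix factor models go back
to Wang et al.\ (2019). Yu et al.\ (2022) show that projecting on a rough estimate
of one loading matrix gives a sharp estimate of the other, which is the idea behind
Lemma \ref{lem:mom}. He et al.\ (2023), following Fan and Liao (2022), obtain rates
at each iteration of an unweighted least squares algorithm. The eigenvector identity
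in Lemma \ref{lem:pre} is the one familiar from Bai (2003).

Second, the Kalman smoother is known to approach weighted least squares in large
panels (Doz et al., 2011; Bai and Li, 2016). We obtain this from the banded precision
matrix of the states, which Chan and Jeliazkov (2009) exploit for computation.
Treating the law of the latent variables as one more block to be updated follows
Neal and Hinton (1998).

Third, likelihood-based theory often confines the estimated variances to a compact
interval (Bai and Li, 2012), and He et al.\ (2024) weight matrix data by thresholded
covariance estimates. BT's algorithm has neither safeguard, and we analyze it
without them.

\section{Estimation of the Dynamic Matrix Factor Model}\label{sec:est}

\paragraph{EM algorithm.}
The algorithm uses a Gaussian working model in which the $\vect E_t$ are independent
with diagonal covariance $\hat K\otimes\hat H$. Its \emph{state} consists of
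$\hat R,\hat C,\hat H,\hat K$, an initial mean $\mu$, and a law for the path of the
factors. We represent this law by an auxiliary draw $\Phi=(\Phi_1,\dots,\Phi_T)$, and
$\E^*$ denotes expectation over such draws only. Put $p=p_1p_2$ and
$\av{M}=T^{-1}\sum_t\E^*M_t$, and define
\begin{gather*}
\hat E_t=Y_t-\hat R\Phi_t\hat C',\qquad
\Gamma_1=\hat R'\hat H^{-1}\hat R,\qquad \Gamma_2=\hat C'\hat K^{-1}\hat C,\\
D_1=\av{\Phi\Gamma_2\Phi'},\qquad D_2=\av{\Phi'\Gamma_1\Phi}.
\end{gather*}
Each step below changes one block of the state. A superscript $+$ marks the new value.

\paragraph{Kalman smoother and E-step.}
Step (F) regresses $\vect\Phi_t$ on $\vect\Phi_{t-1}$, using the moments
$T^{-1}\sum_{t\ge2}\E^*$. This gives a coefficient $\hat{\mathcal A}$ and a residual
covariance $\hat\Omega$. Take these as the transition parameters of the working
model, with $\vect F_0\sim\mathcal N(\mu,I)$. Then $\Phi^+$ is a draw from the law of
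the factors given the data, and $\mu^+$ is the conditional mean of $\vect F_0$. The
Kalman smoother computes the moments of this law.

\paragraph{M-step.}
The other four steps are
\begin{align*}
&\text{(R)}\quad \hat R^+=\av{Y\hat K^{-1}\hat C\Phi'}D_1^{-1}, &
&\text{(H)}\quad \hat H^+=p_2^{-1}\dg\av{\hat E\hat K^{-1}\hat E'},\\
&\text{(C)}\quad \hat C^+=\av{Y'\hat H^{-1}\hat R\Phi}D_2^{-1}, &
&\text{(K)}\quad \hat K^+=p_1^{-1}\dg\av{\hat E'\hat H^{-1}\hat E}.
\end{align*}
Writing out $\E^*$ gives the formulas in Section 3 of BT. Their algorithm is undefined
if an estimated variance is exactly zero. We replace such a zero by $1/p$ and leave
every positive value as it is.

\paragraph{Initialization.}
Let $\bar R$ and $\bar C$ hold the leading $k_1$ and $k_2$ eigenvectors of $\av{YY'}$
and $\av{Y'Y}$. Let $\hat R^{(0)}$ and $\hat C^{(0)}$ hold those of
$\av{Y\bar C\bar C'Y'}$ and $\av{Y'\bar R\bar R'Y}$. The eigenvectors are scaled to
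length $\sqrt{p_1}$ or $\sqrt{p_2}$. This is the projected estimator of Yu et al.\
(2022). The initial state has these loadings,
$\Phi_t=p^{-1}\hat R^{(0)\prime}Y_t\hat C^{(0)}$, $\hat H=I$, $\hat K=I$ and $\mu=0$.
We first apply (H), (K) and (F).

\paragraph{Final estimators.}
The cycle (R), (C), (H), (K), (F) is then run $n^*+1$ times. As in BT, $n^*\ge0$ may
depend on the data and is smaller than a fixed $n_{\max}$. The estimators are the
last values of $\hat R$, $\hat C$ and $\hat F_t=\E^*\Phi_t$.

\section{Asymptotic results}\label{sec:asy}

Below, $e_{tij}$ is an entry of $E_t$, and $c$ is a generic constant that does not
depend on $T,p_1,p_2$ or any index.

\begin{assumption}\label{a1}\textsc{(Common component).}
\begin{itemize}
\item[(i)] The numbers $k_1,k_2$ are fixed, $\|R\|_{\max}\le c$, $\|C\|_{\max}\le c$,
$R'R/p_1\to I$ and $C'C/p_2\to I$.
\item[(ii)] $\E\|F_t\|^4\le c$ and $\|B\otimes A\|<1$.
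\item[(iii)] The $\vect U_t$ are independent, with mean zero and positive definite
covariance $Q\otimes P$.
\end{itemize}
\end{assumption}

\begin{assumption}\label{a2}\textsc{(Idiosyncratic component).}
\begin{itemize}
\item[(i)] The strong mixing coefficients of $\{E_t\}$ are bounded by a fixed
nonincreasing summable sequence $\alpha(h)$.
\item[(ii)] $\E e_{tij}=0$, $\E e_{tij}^4\le c$, and $\vect E_t$ has covariance
$\Sigma=K\otimes H$. The diagonal entries of $H$ and $K$ lie in $[1/c,c]$.
\item[(iii)] $\sum_{t,s}\sum_{i,l}\sum_{j,h}|\E e_{tij}e_{slh}|\le cTp$.
\item[(iv)] For all $t,i,l_1,j,h_1$, each of the following sums is at most $c$:
\begin{gather*}
\sum_{s,l,h}|\Cov(e_{tij}e_{tl_1j},e_{sih}e_{slh})|,\qquad
\sum_{s,l,h}|\Cov(e_{tij}e_{tih_1},e_{slj}e_{slh})|,\\
\sum_{s,l,h}|\Cov(e_{tij}e_{tl_1h_1},e_{sij}e_{slh})|.
\end{gather*}
\end{itemize}
\end{assumption}

\begin{assumption}\label{a3}\textsc{(Components dependence).}
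$\E\|T^{-1/2}\sum_tF_t\,v'E_tw\|_F^2\le c$ for all deterministic unit vectors $v,w$.
\end{assumption}

These are BT's Assumptions 1--3, less the parts we do not need: the distinct
eigenvalues, one of the covariance sums in 2(iv), and all of 3(ii). We read them as
BT's proofs do. Row and column covariances define a Kronecker covariance and the
innovations are jointly independent (see their Lemmas 3 and 6). The moment and mixing
bounds are uniform. Their Assumption 2(iv) reproduces Assumption D.3 of Yu et al.\
(2022) with misprinted indices, and we use the original. The Kronecker form of
$\Sigma$ matters only in Lemma \ref{lem:basic}(i), whose conclusion Yu et al.\ assume
outright.

Up to a factor of two, BT's rates are
\[
\delta=\frac1{\sqrt{T\min(p_1,p_2)}}+\frac1{p_1p_2},\qquad
\eps=\frac1{\sqrt{T\min(p_1,p_2)}}+\frac1{\sqrt{p_1p_2}} .
\]
Let $\alpha_T=\alpha(\lfloor T/3\rfloor)$, so that $T\alpha_T\to0$. Let
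$\eta_1=\sqrt{\alpha_T/T}$ if $p_2>T^2p_1$, and $\eta_1=0$ otherwise. Define $\eta_2$
by exchanging $p_1$ and $p_2$. The rows of $R$ and $C$ are denoted by $r_i$ and $c_j$.

\begin{proposition}\label{p1}
Let Assumptions \ref{a1}--\ref{a3} hold and $\min(p_1,p_2,T)\to\infty$. There are
square matrices $\hat J_1,\hat J_2$ with $\hat J_1\hat J_1'\to_pI$ and
$\hat J_2\hat J_2'\to_pI$ such that
\begin{itemize}
\item[(a)] $p_1^{-1/2}\|\hat R-R\hat J_1\|=O_p(\delta)$ and
$p_2^{-1/2}\|\hat C-C\hat J_2\|=O_p(\delta)$;
\item[(b)] for any given $i$ and $j$, $\|\hat r_i-r_i\hat J_1\|=O_p(\delta+\eta_1)$ and
$\|\hat c_j-c_j\hat J_2\|=O_p(\delta+\eta_2)$.
\end{itemize}
\end{proposition}

BT state (b) with $\delta$ alone. This is our rate on the longer side of the matrix
in all cases. It is also our rate on the shorter side if
$\max(p_1,p_2)\le T^2\min(p_1,p_2)$ or if $\alpha_T\min(p_1,p_2)=O(1)$. The latter
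holds when $\min(p_1,p_2)=O(T)$ and, under geometric mixing, when
$\log\min(p_1,p_2)=o(T)$. Section \ref{sec:unb} shows that some such condition is
needed.

\begin{proposition}\label{p2}
In the setting of Proposition \ref{p1}, and with the same $\hat J_1,\hat J_2$, for any
given $t$,
\[
\|\hat F_t-\hat J_1^{-1}F_t(\hat J_2')^{-1}\|=O_p(\eps).
\]
\end{proposition}

\section{The case of extremely unbalanced data}\label{sec:unb}

Among very many columns, a few may have almost no noise throughout the sample. They
receive very large weights. If the noise they do have sits in one row, it distorts
the loading of that row.

Let $T$ be odd, $p_1=16^T$ and $p_2=p_1^2$. Let $k_1=k_2=1$, let all loadings equal
one, and let $F_t$ and $\sigma_{tij}$ be uniform random signs. For each $j$, let
$\beta_{tj}\in\{0,1\}$ be a stationary Markov chain with mean $1/p_1$. At each date it
keeps its value with probability $1/2$, and otherwise it is redrawn from its
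stationary law. The signs and the chains are all independent. Set
\begin{equation}\label{eq:ex}
e_{tij}=(1-\beta_{tj})\sigma_{tij}+(\beta_{tj}-1/p_1)\,1\{i=1\}.
\end{equation}

\begin{proposition}\label{p3}
This model satisfies all of BT's assumptions, including those dropped above. Yet for
$n^*=0$ we have $|\hat r_1-\hat r_2|/\delta\to_p\infty$. Since $r_1=r_2$, no choice of
$\hat J_1$ gives $\hat r_i-r_i\hat J_1=O_p(\delta)$ for both $i=1$ and $i=2$.
\end{proposition}

\section{Conclusions}

The rates of the EM estimator of a DMFM follow from second moment bounds and from one
property that every update preserves. Nearly vanishing estimated variances do no harm,
except to individual loadings in extremely unbalanced panels. As in BT, the number of
iterations is bounded. We have not treated their extensions to missing data and
stochastic trends.

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
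\item Bai, J. (2003). Inferential theory for factor models of large dimensions.
\emph{Econometrica} 71, 135--171.
\item Bai, J. and Li, K. (2012). Statistical analysis of factor models of high
dimension. \emph{Ann. Statist.} 40, 436--465.
\item Bai, J. and Li, K. (2016). Maximum likelihood estimation and inference for
approximate factor models of high dimension. \emph{Rev. Econ. Stat.} 98, 298--309.
\item Barigozzi, M. and Luciani, M. (2019). Quasi maximum likelihood estimation and
inference of large approximate dynamic factor models via the EM algorithm.
arXiv:1910.03821.
\item Barigozzi, M. and Trapin, L. (2025). Estimation of large approximate dynamic
matrix factor models based on the EM algorithm and Kalman filtering. arXiv:2502.04112.
\item Chan, J. C. C. and Jeliazkov, I. (2009). Efficient simulation and integrated
likelihood estimation in state space models. \emph{Int. J. Math. Model. Numer. Optim.}
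1, 101--120.
\item Dehling, H. and Philipp, W. (1982). Almost sure invariance principles for weakly
dependent vector-valued random variables. \emph{Ann. Probab.} 10, 689--701.
\item Doz, C., Giannone, D. and Reichlin, L. (2011). A two-step estimator for large
approximate dynamic factor models based on Kalman filtering. \emph{J. Econometrics}
164, 188--205.
\item Doz, C., Giannone, D. and Reichlin, L. (2012). A quasi-maximum likelihood
approach for large, approximate dynamic factor models. \emph{Rev. Econ. Stat.} 94,
1014--1024.
\item Fan, J. and Liao, Y. (2022). Learning latent factors from diversified projections
and its applications to over-estimated and weak factors. \emph{J. Amer. Statist.
Assoc.} 117, 909--924.
\item He, Y., Hou, Y., Liu, H. and Wang, Y. (2024). Generalized principal component
analysis for large-dimensional matrix factor model. arXiv:2411.06423.
\item He, Y., Zhao, R. and Zhou, W.-X. (2023). An efficient iterative least squares
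algorithm for large-dimensional matrix factor model via random projection.
arXiv:2301.00360.
\item Neal, R. M. and Hinton, G. E. (1998). A view of the EM algorithm that justifies
incremental, sparse, and other variants. In \emph{Learning in Graphical Models},
355--368. Kluwer.
\item Wang, D., Liu, X. and Chen, R. (2019). Factor models for matrix-valued
high-dimensional time series. \emph{J. Econometrics} 208, 231--248.
\item Yu, L., He, Y., Kong, X. and Zhang, X. (2022). Projected estimation for
large-dimensional matrix factor models. \emph{J. Econometrics} 229, 201--217.
\end{list}}

\appendix
\section{Notation and results on matrix operations}\label{app:not}

\paragraph{Normalization.}
Transposing the data preserves the assumptions and exchanges (R) with (C) and (H) with
(K). We therefore assume $p_1\le p_2$ and allow both orders of the steps. With
$\rho=1/(Tp_1)$,
\[
\delta=\sqrt\rho+p^{-1},\qquad \eps=\sqrt\rho+p^{-1/2},\qquad \sqrt{p_1}\,\eps\to0 .
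\]
We divide $Y_t$ and $E_t$ by $\sqrt p$, all row loadings by $\sqrt{p_1}$, and all column
loadings by $\sqrt{p_2}$. The factors, the variances, $\Sigma$ and the scalars $e_{tij}$
keep their units. Steps (R) and (C) keep their form, while the prefactors in (H) and
(K) become $p_1$ and $p_2$. We write $\mathsf y_t,\mathsf e_t,\mathsf f_t$ for the
vectorizations of $Y_t,E_t,F_t$.

\paragraph{Norms.}
The spectral norm is $\|\cdot\|$. For a sequence of matrices, let
$|M|_\pi^2=\sum_s\pi_s\E^*\|M_s\|_F^2$. The weights are either $\pi_s=1/T$, in which
case we write $|M|$, or $\pi_s=2^{-|s-t|}$ for a given $t$. The statement $M=O_p(a)$
means $|M|=O_p(a)$; for a single matrix this refers to the Frobenius norm. We often
use $\|\av{M\tilde M}\|_F\le|M|\,|\tilde M|$. For $\Gamma\succeq0$ and
$m_t=\vect M_t$, the identity $x'\av{M\Gamma M'}x=\tr[(\Gamma\otimes xx')\av{mm'}]$ gives
\begin{equation}\label{eq:low}
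\av{M\Gamma M'}\succeq\lambda_{\min}(\av{mm'})\,\|\Gamma\|\,I .
\end{equation}

\paragraph{Selectors and regular matrices.}
A \emph{row selector} $X$ is either $I_{p_1}$ or $\sqrt{p_1}$ times a given row of
$I_{p_1}$. In both cases $\|X\|_F^2=p_1$ and $XR=O(1)$. Column selectors are defined
likewise with $p_2$. A random matrix $V$ with $m$ rows and a fixed number of columns is
\emph{$a$-regular} if $V=V_0J+O_p(a)$, where $J=O_p(1)$ is square and $V_0$ is
deterministic with $\|V_0\|_{\max}\le c/\sqrt m$.

\paragraph{Good states.}
With $J_1,J_2$ from Lemma \ref{lem:pre}, put $R_*=RJ_1$, $C_*=CJ_2$ and
$F_{*t}=J_1^{-1}F_t(J_2')^{-1}$. Let $Z_t=\hat E_t\hat K^{-1/2}$ be the standardized
residuals. A state is \emph{good} if, for some deterministic diagonal matrices $H_*,K_*$
with diagonal entries $h_i,\kappa_j\in[1/c,c]$,
\begin{gather}
\hat R-R_*,\ \ \hat C-C_*,\ \ \Phi-F_*\ \text{ are }O_p(\eps),\qquad
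\mu=O_p(\sqrt T),\tag{G1}\\
\hat H^{1/2}-H_*^{1/2}=O_p(\sqrt{p_1}\,\eps),\qquad
\hat K^{1/2}-K_*^{1/2}=O_p(\sqrt{p_2}\,\eps),\tag{G2}\\
Z=EK_*^{-1/2}+O_p(\eps).\tag{G3}
\end{gather}
The matrices $H_*,K_*$ may change from step to step.

\paragraph{Increments.}
Let $\hat h_i,\hat\kappa_j$ be the diagonal entries of $\hat H,\hat K$. Fix a
sufficiently small constant $\tau>0$, in particular $\tau\le\kappa_j/4$ at each of the
finitely many steps. Let $\Pi$ be the diagonal matrix with entries
$1\{\hat\kappa_j<\tau\}$, and put
\[
V_1=\hat H^{-1}\hat R,\quad V_2=(I-\Pi)\hat K^{-1}\hat C,\quad
N=\hat K^{-1/2}\hat C\Gamma_2^{-1/2},\quad
G_t=\Gamma_1^{-1}V_1'Y_t\hat K^{-1}\hat C\Gamma_2^{-1}.
\]
Then $N'N=I$, and $G_t$ is the weighted least squares estimator of the factors.
Substituting $Y=\hat R\Phi\hat C'+\hat E$ into $G$, (R) and (C) gives
\begin{align}
(G-\Phi)\Gamma_2^{1/2}&=\Gamma_1^{-1}V_1'(\hat EV_2\Gamma_2^{-1/2}+Z\Pi N),\label{eq:F}\\
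\hat R^+-\hat R&=\av{(\hat EV_2+Z\Pi N\Gamma_2^{1/2})\Phi'}D_1^{-1},\label{eq:R}\\
\hat C^+-\hat C&=\av{\hat E'V_1\Phi}D_2^{-1}.\label{eq:C}
\end{align}

\section{Asymptotic results}\label{app:proofs}

\subsection{Proof of main results}

The initial state is good by Lemma \ref{lem:pre}. By Lemma \ref{lem:good}, so is each
of the boundedly many later states. Since $n^*<n_{\max}$, it suffices to treat a fixed
$n^*$. We use the bounds of Lemma \ref{lem:good}(i) without comment.

\begin{proof}[Proof of Proposition \ref{p1}]
By passing to subsequences, we may treat two cases separately.

\emph{Case $p_2\le T$.} Here $\eps\le2p^{-1/2}$, and by Lemma \ref{lem:count} we may
assume $\Pi=0$. At each (F) step we then have $\vect G=W'\mathsf y$ with
$W=V_2\Gamma_2^{-1}\otimes V_1\Gamma_1^{-1}$. This matrix is $\eps$-regular, so
$\|W\|_{\max}=O_p(p^{-1/2})$. Lemma \ref{lem:ks} gives
$\vect\E^*\Phi^+=W'\mathsf y+O_p(1/p)$. Now substitute $Y=RFC'+E$ into the last (R) step:
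\[
\hat R^+=R\hat J_1+\av{EV_2\,\E^*\Phi'}D_1^{-1},\qquad \hat J_1=\av{FC'V_2\Phi'}D_1^{-1}.
\]
By Lemma \ref{lem:mom}(iii), $X(\hat R^+-R\hat J_1)=O_p(\delta)$ for every row selector
$X$. This proves (a) and (b) for $\hat R$, and comparison with (G1) gives
$\hat J_1=J_1+O_p(\eps)$. The last (C) step is treated identically.

\emph{Case $p_2>T$.} Here $\eps\le2\delta$, so (G1) gives (a) with $\hat J_1=J_1$ and
$\hat J_2=J_2$. We prove (b) by induction over the steps, starting from Lemma
\ref{lem:pre}.

Let $X$ be a column selector with $X(\hat C-C_*)=O_p(\eps)$. Then
$X(\hat E-E)'=O_p(\eps)$. By \eqref{eq:C} and Lemma \ref{lem:mom}(ii),
$X(\hat C^+-\hat C)=O_p(\eps)$.

Let $X$ be a row selector with $X(\hat R-R_*)=O_p(\eps+\eta_1)$. In the same way,
\eqref{eq:R} gives
\[
X(\hat R^+-\hat R)=O_p(\eps+\eta_1+|XZ\Pi|).
\]
If $p_2\le T^2p_1$, we may again assume $\Pi=0$. Otherwise Lemma \ref{lem:count} gives
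$|XZ\Pi|\le\sqrt{p_1}\,|Z\Pi|=O_p(\eta_1+\eps)$ just after the latest (K) step. The
steps taken since then are among (H), (F) and (C). They leave $\Pi$ unchanged and, by
Lemma \ref{lem:good}(ii), change $XZ$ by at most $X\hat R\cdot O_p(\eps)=O_p(\eps)$.
This completes the induction.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p2}]
Take $\pi_s=2^{-|s-t|}$. We show that $|\Phi-F_*|_\pi=O_p(\eps)$ at every step.
Initially this is Lemma \ref{lem:pre}. If it holds before an (F) step, then
$|\hat E-E|_\pi=O_p(\eps)$. Also, $Z\Pi$ has not changed since the latest (K) step, so
Lemma \ref{lem:count} gives
\[
|Z\Pi|_\pi^2\le T|Z\Pi|^2=O_p\bigl(\rho\,(T\alpha_T+1/p_1)\bigr)=O_p(\eps^2).
\]
Hence $|G-\Phi|_\pi=O_p(\eps)$ by \eqref{eq:F} and Lemma \ref{lem:mom}(i), and
$|\Phi^+-G|_\pi=O_p(\eps)$ by Lemma \ref{lem:ks}. The condition on $\mu$ in that lemma
holds initially and is reproduced by the lemma. This closes the induction. Since
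$\pi_t=1$, we get $\hat F_t-F_{*t}=O_p(\eps)$. Finally, $\hat J_1-J_1$ and
$\hat J_2-J_2$ are $O_p(\eps)$.
\end{proof}

\subsection{Auxiliary lemmata}

\subsubsection{Preliminary results}

Assumption \ref{a2}(iv) concerns three families of products: $\{e_{tih}e_{tlh}\}$ for
fixed $i$, $\{e_{tlj}e_{tlh}\}$ for fixed $j$, and $\{e_{tij}e_{tlh}\}$ for fixed
$(i,j)$. Each family is indexed by $(t,l,h)$, and its covariance matrix has absolute row
sums at most $c$. So for any one of these families $\{z_a\}$ and deterministic $w_a$,
\begin{equation}\label{eq:var}
\Var\Bigl(\sum_aw_az_a\Bigr)\le c\sum_aw_a^2 .
\end{equation}

\begin{lemma}\label{lem:basic}
(i) The absolute row sums of $\Sigma$ are at most $c$.
(ii) The sample second moment matrix of $(\mathsf f_t',\mathsf f_{t-1}')'$ and its
inverse are $O_p(1)$.
\end{lemma}

\begin{proof}
(i) Assumption \ref{a2}(ii)--(iii) gives $\sum_{a,l}|H_{al}|\le cp_1$. Fix $t,i,j$ and put
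\[
x_l=e_{tlj},\qquad u=x_i\sum_l\operatorname{sign}(H_{il})x_l,\qquad
v=p_1^{-1}\sum_ax_a^2 .
\]
By \eqref{eq:var}, $\Var u\le cp_1$ and $\Var v\le c/p_1$. Therefore
\[
\E u\,\E v\le c+\E(uv)\le c+p_1^{-1}\sum_{a,l}
\bigl(|\Cov(x_ax_i,x_ax_l)|+K_{jj}^2|H_{ai}H_{al}|\bigr)=O(1).
\]
Since $\E u=K_{jj}\sum_l|H_{il}|$ and $\E v\ge1/c$, the absolute row sums of $H$ are
bounded. The same holds for $K$ by symmetry.

(ii) Let $\mathsf u_t=\vect U_t$. By independence and Chebyshev's inequality,
$T^{-1}\sum\mathsf u_t\mathsf u_t'\to_pQ\otimes P$ and
$T^{-1}\sum\mathsf u_t\mathsf f_{t-1}'\to_p0$. Hence
$\av{\mathsf{ff}'}\succeq Q\otimes P+o_p(1)$, while $\av{\mathsf{ff}'}=O_p(1)$. This
proves the claim for $(\mathsf u_t,\mathsf f_{t-1})$, of which
$(\mathsf f_t,\mathsf f_{t-1})$ is a fixed invertible linear transform.
\end{proof}

\begin{lemma}\label{lem:mom}
Let $X$ be a row selector. Let $L_1$ and $L_2$ be $p_1^{-1/2}$-regular, of sizes
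$p_1\times k_1$ and $p_2\times k_2$. Let the $M_t$ be $k_1\times k_2$, and let $W$ be any
random matrix with $W=O_p(1)$.
\begin{itemize}
\item[(i)] $|XE|_\pi=O_p(1)$. If $L_1,L_2$ are $\eps$-regular, then
$|L_1'EL_2|_\pi=O_p(\eps)$.
\item[(ii)] If $\vect M=W'\mathsf f+O_p(\eps)$ or $\vect M=W'\mathsf y$, then
$\av{XEL_2M'}=O_p(\eps)$.
\item[(iii)] If $\vect M=W'\mathsf y+O_p(1/p)$ and $\|W\|_{\max}=O_p(p^{-1/2})$, then
$\av{XEL_2M'}=O_p(\delta)$.
\end{itemize}
Parts (ii) and (iii) also hold for $\av{XE'L_1M}$ with $X$ a column selector.
\end{lemma}

\begin{proof}
Part (i) follows from $\E(x'\mathsf e_t)^2\le c\|x\|^2/p$ for deterministic $x$.

Let $\Delta$ be either $\av{\mathsf{ef}'}$ or
\[
\av{\mathsf{ey}'}-\Sigma/p=\av{\mathsf{ef}'}(C\otimes R)'+(\av{\mathsf{ee}'}-\Sigma/p).
\]
For deterministic $x=w\otimes v$, each of the $p$ entries of $x'\av{\mathsf{ee}'}$ has
variance at most $c\|x\|^2/(Tp^2)$ by \eqref{eq:var}. Together with Assumption \ref{a3},
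this gives $\E\|x'\Delta\|^2\le c\|x\|^2/(Tp)$. Write $L_2=V_0J+O_p(p_1^{-1/2})$, and sum
the last bound over the rows of $V_0'\otimes X$ and of $I\otimes X$:
\[
\|(L_2'\otimes X)\Delta\|_F\le
\|J\|\underbrace{\|(V_0'\otimes X)\Delta\|_F}_{O_p((Tp_2)^{-1/2})}
+\,O_p(p_1^{-1/2})\underbrace{\|(I\otimes X)\Delta\|_F}_{O_p(T^{-1/2})}
=O_p(\sqrt\rho).
\]

Each entry of $\av{XEL_2M'}$ is a sum of $k_2$ entries of
$(L_2'\otimes X)\av{\mathsf e(\vect M)'}$, and no entry is used twice. By (i), the
remainders in $M$ contribute $O_p(\eps)$ in (ii) and $O_p(1/p)$ in (iii). So only
$(I\otimes X)\Sigma W/p$ is left to bound. In general it is
$O_p(\sqrt{p_1}/p)=O_p(\eps)$. In (iii), the entries of $\Sigma W$ are uniformly
$O_p(p^{-1/2})$ by Lemma \ref{lem:basic}(i), so it is $O_p(1/p)$.

For columns the proof is the same, with $(Tp_1)^{-1/2}$ and $\sqrt{p_2}/p$ in place of
$(Tp_2)^{-1/2}$ and $\sqrt{p_1}/p$.
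\end{proof}

\subsubsection{Results on pre-estimators}

\begin{lemma}\label{lem:pre}
There are $J_1,J_2$ with $J_1J_1'\to_pI$ and $J_2J_2'\to_pI$ such that, in the initial
state, $X(\hat R-R_*)$, $X(\hat C-C_*)$ and $|\Phi-F_*|_\pi$ are $O_p(\eps)$, for any
selectors $X$ of matching size. In particular, this state is good with $H_*=I$, $K_*=I$.
\end{lemma}

\begin{proof}
The mean of $\av{EE'}$ has spectral norm $O(1/p_1)$. By \eqref{eq:var}, the deviation
from the mean is $O_p((Tp_2)^{-1/2})$. For $\av{E'E}$ the two bounds are $O(1/p_2)$ and
$O_p(\sqrt\rho)$. Also $\av{ECF'}=O_p(\eps)$ by Lemma \ref{lem:mom}(ii). Thus
\[
\av{YY'}=RSR'+\Delta,\qquad S=\av{FC'CF'},\qquad \|\Delta\|=O_p(p_1^{-1/2}),
\]
and $S^{-1}=O_p(1)$ by \eqref{eq:low} and Lemma \ref{lem:basic}(ii). By Weyl's
inequality, the matrix $\Lambda$ of the $k_1$ leading eigenvalues has
$\Lambda^{-1}=O_p(1)$. Hence
\[
\bar R=\av{YY'}\bar R\Lambda^{-1}=RJ+O_p(p_1^{-1/2}),\qquad J=SR'\bar R\Lambda^{-1}.
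\]
Since $\bar R'\bar R=I$ and $R'R\to I$, we have $J'J\to_pI$, and so $JJ'\to_pI$. The same
holds for $\bar C$.

Next, $|E\bar C|^2\le k_2\|\av{E'E}\|=o_p(1)$, so
$\av{Y\bar C\bar C'Y'}=R\av{FF'}R'+o_p(1)$. Its leading eigenvalues again satisfy
$\Lambda^{-1}=O_p(1)$. With $M_t=\hat R'Y_t\bar C$, the eigenvector equation reads
\begin{equation}\label{eq:pe}
\hat R=RJ_1+\av{E\bar CM'}\Lambda^{-1},\qquad J_1=\av{FC'\bar CM'}\Lambda^{-1}.
\end{equation}
Lemma \ref{lem:mom}(ii) gives $X(\hat R-RJ_1)=O_p(\eps)$, and $J_1J_1'\to_pI$ as before.
The same argument applies to $\hat C$. Finally,
$\Phi=\hat R'R_*F_*C_*'\hat C+\hat R'E\hat C$, where $\hat R'R_*$ and $C_*'\hat C$ are
$I+O_p(\eps)$. Lemma \ref{lem:mom}(i) bounds the last term.
\end{proof}

\subsubsection{Results on EM estimators}

\begin{lemma}\label{lem:ks}
Suppose that $\Phi=F_*+o_p(1)$, and that $\Gamma_1^{-1}$, $\Gamma_2^{-1}$, $|G|_\pi$ and
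$\sqrt{\pi_1}\,\mu$ are $O_p(1)$. Then step (F) yields
\[
|\E^*\Phi^+-G|_\pi=O_p(1/p),\qquad |(\Phi^+-G)\Gamma_2^{1/2}|_\pi=O_p(p^{-1/2}),\qquad
\sqrt{\pi_1}\,\mu^+=O_p(1).
\]
\end{lemma}

\begin{proof}
By Lemma \ref{lem:basic}(ii), the second moment matrix of
$(\vect\Phi_t,\vect\Phi_{t-1})$ and its inverse are $O_p(1)$. Hence so are
$\hat{\mathcal A}$ and $\hat\Omega^{-1}$, the latter being a block of that inverse. Put
$\Gamma=\Gamma_2\otimes\Gamma_1$, $g_t=\vect G_t$ and
$S=\hat{\mathcal A}\hat{\mathcal A}'+\hat\Omega$. Up to a constant, minus twice the log
density of the vectorized path $\Phi^+$ at $x=(x_1,\dots,x_T)$ is
\[
p\sum_t\|\Gamma^{1/2}(x_t-g_t)\|^2+\|S^{-1/2}(x_1-\hat{\mathcal A}\mu)\|^2
+\sum_{t\ge2}\|\hat\Omega^{-1/2}(x_t-\hat{\mathcal A}x_{t-1})\|^2 .
\]
Write the last two terms as $x'\Theta x-2b'x$ plus a constant. The only nonzero block of
$b$ is $b_1=S^{-1}\hat{\mathcal A}\mu$, so $|b|_\pi=O_p(1)$. The matrix $\Theta\succeq0$
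is block tridiagonal, with blocks that are uniformly $O_p(1)$. Adjacent weights $\pi_s$
differ by a factor of at most two, so $\Theta$ has operator norm $O_p(1)$ for
$|\cdot|_\pi$.

The mean $x$ solves $p\Gamma(x_t-g_t)=(b-\Theta x)_t$. Therefore
\[
p\,|\Gamma(x-g)|_\pi\le O_p(1)\bigl(1+|\Gamma(x-g)|_\pi\bigr),
\]
which gives $|\Gamma(x-g)|_\pi=O_p(1/p)$. The covariance matrix is
$(pI\otimes\Gamma+\Theta)^{-1}\preceq I\otimes(p\Gamma)^{-1}$. These two facts give the
first two claims. The third follows from
$\mu^+=\mu+\hat{\mathcal A}'S^{-1}(x_1-\hat{\mathcal A}\mu)$.
\end{proof}

\begin{lemma}\label{lem:good}
Consider a good state.
\begin{itemize}
\item[(i)] $V_1$ and $V_2$ are $\eps$-regular, and $Z\Pi=O_p(\eps)$. The matrices
$\Gamma_1^{-1}$, $\Gamma_2^{-1}$, $D_2^{-1}$ and $\|\Gamma_2\|D_1^{-1}$ are $O_p(1)$.
\item[(ii)] Each of the five steps leads to a good state. Steps (F) and (C) change $Z$ by
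$\hat R\cdot O_p(\eps)$. After step (K), the columns of $Z$ satisfy
$\max_j|Z_{\cdot j}|=O_p(p_2^{-1/2})$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Since $\sqrt{p_1}\,\eps\to0$, (G2) gives $\|\hat H-H_*\|=o_p(1)$. With probability
tending to one, we thus have for all $i$ and $j$
\[
|\hat h_i^{-1}-h_i^{-1}|\le c\,|\hat h_i^{1/2}-h_i^{1/2}|,\qquad
|1\{\hat\kappa_j\ge\tau\}\hat\kappa_j^{-1}-\kappa_j^{-1}|
\le c\,|\hat\kappa_j^{1/2}-\kappa_j^{1/2}| .
\]
The entries of $R$ and $C$ are $O(p_1^{-1/2})$ and $O(p_2^{-1/2})$. So (G1) and (G2) give
$V_1=H_*^{-1}R_*+O_p(\eps)$ and $V_2=K_*^{-1}C_*+O_p(\eps)$. The bounds on the inverses
follow from $\Gamma_1=\hat R'V_1$, $\Gamma_2\succeq\hat C'V_2$ and \eqref{eq:low}.

By (G1), $\hat E=E+O_p(\eps)$. If $\hat\kappa_j<\tau$, then
$\hat\kappa_j^{-1/2}\ge2\kappa_j^{-1/2}$. Hence
$|Z\Pi|\le2|Z-\hat EK_*^{-1/2}|=O_p(\eps)$ by (G3).

(ii) For (F), (R) and (C) it suffices to show that the updated block and $Z$ move by
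$O_p(\eps)$.

\emph{Step (F).} By \eqref{eq:F} and Lemma \ref{lem:mom}(i),
$(G-\Phi)\Gamma_2^{1/2}=O_p(\eps)$. Lemma \ref{lem:ks} then gives
$(\Phi^+-\Phi)\Gamma_2^{1/2}=O_p(\eps)$ and the bound on $\mu^+$. The change in $Z$ is
$\hat R(\Phi-\Phi^+)\Gamma_2^{1/2}N'$.

\emph{Step (R).} By \eqref{eq:R} and Lemma \ref{lem:mom}(ii),
$\|\Gamma_2\|^{1/2}(\hat R^+-\hat R)=O_p(\eps)$. The change in $Z$ is
$(\hat R-\hat R^+)\Phi\Gamma_2^{1/2}N'$.

\emph{Step (C).} Lemma \ref{lem:mom}(ii) gives $\av{E'V_1\Phi}=O_p(\eps)$. By \eqref{eq:C}
and (G3), both $\hat C^+-\hat C$ and
$\hat K^{-1/2}(\hat C^+-\hat C)=\av{Z'V_1\Phi}D_2^{-1}$ are $O_p(\eps)$. The change in $Z$
is $\hat R\Phi(\hat C-\hat C^+)'\hat K^{-1/2}$.

\emph{Step (H).} Only (G2) is affected. We have $\hat h_i^+=p_1|Z_{i\cdot}|^2$. Put
\[
\tilde h_i=p_1|E_{i\cdot}K_*^{-1/2}|^2=(Tp_2)^{-1}\sum_{t,j}e_{tij}^2/\kappa_j,\qquad
h_i^+=\E\tilde h_i\in[1/c,c].
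\]
By \eqref{eq:var}, $\Var\tilde h_i\le c\rho$. The triangle inequality and (G3) give
\[
\sum_i\Bigl(\sqrt{\hat h_i^+}-\sqrt{h_i^+}\Bigr)^2
\le2p_1|Z-EK_*^{-1/2}|^2+c\sum_i(\tilde h_i-h_i^+)^2=O_p(p_1\eps^2).
\]
Replacing a zero variance by $1/p$ moves its square root by at most $\eps$, which is
harmless.

\emph{Step (K).} Each $p_1|E_{i\cdot}|^2$ has bounded mean and variance at most
$c/(Tp_2)$. As $p_1\le p_2$, a union bound gives $\max_i|E_{i\cdot}|=O_p(p_1^{-1/2})$. With
(G2), this yields $\hat H^{-1/2}\hat E=H_*^{-1/2}E+O_p(\eps)$. The argument for (H),
applied to columns, now defines $K_*^+$ and proves (G2).

By the definition of $\hat K^+$, every column of $\hat H^{-1/2}Z^+$ has norm at most
$p_2^{-1/2}$. Hence $\max_j|Z^+_{\cdot j}|=O_p(p_2^{-1/2})$, and (G2) gives
\[
Z^+-\hat E(K_*^+)^{-1/2}=Z^+\bigl[I-(\hat K^+)^{1/2}(K_*^+)^{-1/2}\bigr]=O_p(\eps).
\]
This proves (G3).
\end{proof}

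\begin{lemma}\label{lem:count}
Just after a (K) step, $p_2^{-1}\tr\Pi$ and $|Z\Pi|^2$ are $O_p(\rho(\alpha_T+\rho))$. If
$p_2\le T^2p_1$, then $\Pi=0$ with probability tending to one.
\end{lemma}

\begin{proof}
Let $\mathcal P$ and $\hat{\mathcal P}$ be the orthogonal projections on the column
spaces of $R$ and $\hat R$, so that $\|\hat{\mathcal P}-\mathcal P\|=o_p(1)$. Since
$I-\hat{\mathcal P}$ annihilates the fitted values,
\begin{equation}\label{eq:proj}
\|\hat H\|^{1/2}\hat\kappa_j^{1/2}\ge\sqrt{p_2}\,|(I-\hat{\mathcal P})Y_{\cdot j}|
\ge\sqrt{p_2}\,|(I-\hat{\mathcal P})E_{\cdot j}|-o_p(1)
\end{equation}
uniformly in $j$. Let $\mathcal T$ be the first or the last $\lfloor T/3\rfloor$ dates,
and put
\[
S_j=\rho\sum_{t\in\mathcal T}(e_{tij}e_{tlj})_{i,l},\qquad
\xi_j=\tr[(I/2-\mathcal P)S_j].
\]
We have $\E\tr S_j\ge1/c$ and $\E\tr(\mathcal PS_j)\le c/p_1$. So eventually
$\E\xi_j\ge2c_0$ for a constant $c_0>0$. By \eqref{eq:var}, $\Var(\tr S_j)\le c\rho$, and
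$\E\|(S_j-\E S_j)u\|^2\le c\rho$ for deterministic unit vectors $u$. Hence
$\Var\xi_j\le c\rho$ and $\Pr(\xi_j<c_0)\le c\rho$.

Let $a,b\in\{0,1\}^{p_2}$ indicate the events $\xi_j<c_0$ for the two choices of
$\mathcal T$. With probability tending to one, $I-\hat{\mathcal P}\succeq I/2-\mathcal P$,
and then $p_2|(I-\hat{\mathcal P})E_{\cdot j}|^2\ge\xi_j$ for both choices. For $\tau$
small enough, \eqref{eq:proj} thus gives $\tr\Pi\le a'b$ with probability tending to one.

We use an inequality of Dehling and Philipp (1982). If the $\sigma$-fields of two random
vectors $u,v$ have strong mixing coefficient at most $\alpha$, and
$\|u\|^2,\|v\|^2\le m$, then $|\E u'v-\E u'\E v|\le10\alpha m$ in any dimension. (This is
Grothendieck's inequality applied to the scalar covariance bound.) Fix $\lambda>0$ and
take $m=\lambda p_2\rho$, $u=a1\{\|a\|^2\le m\}$ and $v=b1\{\|b\|^2\le m\}$. Then
\[
\Pr(a'b\ne u'v)\le c/\lambda,\qquad \E u'v\le cp_2\rho^2+10\alpha_T\lambda p_2\rho .
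\]
So $\tr\Pi=O_p(p_2\rho(\alpha_T+\rho))$, and Lemma \ref{lem:good}(ii) gives the bound on
$|Z\Pi|^2$. If $p_2\le T^2p_1$, the integer $\tr\Pi$ is
$O_p(T\alpha_T+1/p_1)=o_p(1)$.
\end{proof}

\section{Details on the unbalanced case}\label{app:ex}

\begin{proof}[Proof of Proposition \ref{p3}]
\emph{The assumptions.} BT's Assumption 1 holds with $A=B=0$. The variables in
\eqref{eq:ex} are bounded and centered. Distinct cells are uncorrelated at all lags, and
$\Var e_{tij}\in[1/2,1]$ depends only on $i$. Each column process
$(\beta_{tj},\sigma_{t\cdot j})$ is a Markov chain whose transition operator has norm
$1/2$ on centered $L^2$ functions. The tensor product of these operators has the same
property. So $\alpha(h)\le2^{-h}$, and bounded functions of $E_t$ and $E_s$ have
covariance $O(2^{-|t-s|})$. This gives Assumptions 2(i)--(iii). Since the $F_t$ are
independent signs, Assumption 3(i) and the second moment bounds in 3(ii) hold too.

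Each remaining condition bounds a sum of covariances between a fixed product of two cells
and a second product with two free row or column indices. In 2(iv) the factors are the
$e_{tij}$, and the second date is summed as well. In 3(ii) they are
$\zeta_{ij}=T^{-1/2}\sum_tF_te_{tij}$, which have bounded fourth moments. A covariance
vanishes if some column, or some cell outside row 1, occurs only once among the four
factors. Apart from boundedly many pairs of cells, two kinds of terms remain.
\begin{itemize}
\item The second product is the square of a cell in a column $j$ of the first product, but
in a new row other than row 1. There are $O(p_1)$ such cells. Averaging over the signs of
that cell turns the square into $1-\beta_{sj}$ or its time average. Since
$\E|\beta_{sj}-1/p_1|\le2/p_1$, the covariance is $O(2^{-|t-s|}/p_1)$ in 2(iv) and
$O(1/p_1)$ in 3(ii).
\item Both cells of the second product lie in one new column. In 2(iv) the covariance is
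zero. In 3(ii) there are at most $p_2$ such terms. Given $F$, the two products are
independent, and their means are within $O(1/p_1)$ of constants. So these terms add up to
$O(p_2/p_1^2)=O(1)$.
\end{itemize}
All the sums are therefore bounded.

\emph{The lower bound.} We return to the original units, and choose the signs of the
eigenvectors so that $J_1,J_2\to_p1$. Note that $\delta\le\eps\le2\cdot4^{-T}$. The first
(R) step gives
\begin{equation}\label{eq:ratio}
\hat r_1-\hat r_2=
\frac{p_2^{-1}\sum_j\hat c_j\hat\kappa_j^{-1}\av{(e_{\cdot1j}-e_{\cdot2j})\Phi}}
{\av{\Phi^2}\,p_2^{-1}\sum_j\hat c_j^2\hat\kappa_j^{-1}} ,
\end{equation}
where $\hat c_j$ and $\hat\kappa_j$ are the pre-estimators. The column version of
\eqref{eq:pe} gives, uniformly in $j$,
\begin{equation}\label{eq:cj}
|\hat c_j-J_2|\le O_p(p_1^{-1/2})\max_t\|e_{t\cdot j}\|=O_p(1).
\end{equation}
By Lemmas \ref{lem:mom}(ii) and \ref{lem:good}(i), the columns with
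$\hat\kappa_j\ge\tau$ contribute $O_p(\eps)$ to the numerator of \eqref{eq:ratio} and
$O_p(1)$ to the denominator.

Let $m_j$ be the number of dates with $\beta_{tj}=0$. Hoeffding's inequality gives
$\max_{t,j}|p_1^{-1}\sum_i\sigma_{tij}|=o_p(1)$. By \eqref{eq:proj}, with probability
tending to one, $\hat\kappa_j\ge m_j/(cT)$ for all $j$; here we use the first inequality
in \eqref{eq:proj} and keep only those $m_j$ dates. So columns with $m_j=T$ have
$\hat\kappa_j\ge\tau$. Columns with $0<m_j<T$ form a fraction $O_p(T/p_1)$ of the total.
They contribute $O_p(T^2/p_1)=o_p(\eps)$ to both sums.

The columns with $m_j=0$ are all identical, with $e_{tij}=(1-1/p_1)1\{i=1\}$. Each column
is of this kind with probability at least $2^{1-T}/p_1$, independently of the others. So
their fraction $q$ exceeds $2^{-T}/p_1$ with probability tending to one. For them,
\eqref{eq:cj} gives $\hat c_j=J_2+O_p(p_1^{-1/2})$, and then (G1) and (G2) give
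$\hat\kappa_j=O_p(1/p_1)$. Their total weight $\omega=q/\hat\kappa_j$ thus satisfies
$1/\omega=O_p(2^T)$.

Since $T$ is odd, $|\av F|\ge1/T$, and so $|\av\Phi|\ge(1-o_p(1))/T$. The numerator of
\eqref{eq:ratio} therefore has absolute value at least $(1-o_p(1))\,\omega/T-O_p(\eps)$,
where $\eps=o_p(\omega/T)$. The denominator is $O_p(1+\omega)$. Hence
$|\hat r_1-\hat r_2|^{-1}=O_p(T2^T)$, while $T2^T\delta\to0$.
\end{proof}

\end{document}
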